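# Learning Layered and Ordered ω-Automata in Polynomial Time with Compressed Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that learns the canonical minimal layered automaton of an unknown regular ω-language, in time polynomial in the size of that automaton and the length of the longest counterexample. It uses equivalence queries, whose hypotheses are lists of safety automata, and membership queries on ultimately periodic words compressed by straight-line programs. More generally, the algorithm identifies the language in time polynomial in the size of its smallest *ordered automaton*, a representation introduced here. Layered automata, saturated families of DFAs, deterministic parity and explicit Muller automata, and history-deterministic co-Büchi automata all translate to ordered automata of polynomial size. We also show that layered automata can be exponentially smaller than every saturated family of DFAs.

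## 1 Introduction

The $L^*$ algorithm [2] learns a regular language from membership and equivalence queries, in time polynomial in its minimal DFA. Liveness and fairness properties of reactive systems call for an analogue on infinite words. Such an analogue needs a canonical representation that is competitive in size with deterministic automata, and a learner that is polynomial in that size.

Maler and Pnueli [15] achieve both for weak deterministic automata. Farzan et al. [11] treat all regular ω-languages by learning a DFA for their ultimately periodic words, which may be exponentially larger than a deterministic ω-automaton. Angluin, Antonopoulos and Fisman [3] replace this DFA by a multiplicity automaton, and obtain polynomial bounds for strongly unambiguous Büchi automata.

Angluin and Fisman [5] learn three canonical families of DFAs (FDFAs): the periodic, the syntactic and the recurrent. Their time bound is polynomial in the periodic family, although the other two can be exponentially smaller. They ask for a bound polynomial in the family being learned. Bohn et al. [7] point out a further difficulty: an intermediate FDFA need not define an ω-language. Chase and Freitag [9] bound the number of queries needed for FDFAs, but not the running time. Michaliszyn and Otop [16] learn deterministic ω-automata using additional queries about the structure of the target automaton.

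Recently, Casares, Löding and Walukiewicz [8] introduced *layered automata*. These generalize deterministic parity automata and the canonical history-deterministic co-Büchi automata of [1]. Every regular ω-language has a unique minimal consistent layered automaton, computable in polynomial time from any consistent one. This supplies a small canonical representation, and leaves the question of learning it.

We provide such a learner. It works for a larger class, the ordered automata, and its running time is therefore also polynomial in the syntactic FDFA, the recurrent FDFA, and every other saturated FDFA of the language. Each hypothesis defines a regular ω-language, and its size does not depend on the lengths of the counterexamples.

One departure from the usual model is needed. Our membership queries ask only whether $uv^\omega\in L$, but $u$ and $v$ are given by straight-line programs and may be exponentially long. A teacher holding any of the automata above answers such a query in polynomial time, by composing transition maps. We do not claim polynomial time when queries must be written letter by letter.

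Some ingredients have precedents. Merging examples when a membership query permits it is the idea behind the learning of Horn formulas [6]. Rivest and Schapire [18] extend a homing sequence when a copy of $L^*$ grows too large, and we treat an oversized table in a similar way. We order hypotheses as in the online learning of nested differences [12].

## 2 Preliminaries

An *automaton* over $\Sigma$ has a finite set of states and a partial deterministic transition function. We write $p\cdot x$ for the state reached from $p$ on $x$, and say that $p$ *reads* $x$ if it is defined. For a complete automaton $M$ with an initial state, $M(x)$ is the state reached on $x$. A *morphism* is a map between automata that preserves all defined transitions. SCC stands for strongly connected component, and $\varepsilon$ is the empty word.

A state $p$ is *$v$-periodic* if $p\cdot v^k=p$ for some $k\ge1$. A nonempty word $e$ is *idempotent* if $ee$ and $e$ act in the same way on states. Its image is then its set $\mathrm{Fix}(e)$ of fixed points, whose size is the *rank* of $e$. If there are at most $n$ states and $n!$ divides $E$, then $v^E$ is idempotent and $\mathrm{Fix}(v^E)$ is the set of $v$-periodic states.

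A *lasso* is a pair $(u,v)$ with $v\ne\varepsilon$, standing for $uv^\omega$. We put $L(u,v)=1$ if $uv^\omega\in L$, and $L(u,v)=0$ otherwise. Regular ω-languages that agree on all lassos are equal. We write $x\sim_L y$ if $xw\in L\iff yw\in L$ for all $w\in\Sigma^\omega$.

A *saturated FDFA* for $L$ consists of a complete leading automaton $M$ and a DFA $A_q$ for each of its states, such that whenever $M(u)=M(uv)=q$ and $v\ne\varepsilon$, the DFA $A_q$ accepts $v$ iff $L(u,v)=1$. The three families of [5] have this property.

A *straight-line program* defines a word by a sequence of assignments, each a letter or a concatenation of two earlier words. A *compressed membership query* asks for $L(u,v)$, with $u$ and $v$ given in this form. An *equivalence query* is answered by "yes", or by an explicit lasso on which the hypothesis is wrong.

## 3 Representations of Regular ω-Languages

**Ordered Automata.** The following representation measures the size of the target.

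**Definition 1 (Ordered Automaton).** An *ordered automaton* is an automaton with an initial state $q_0$ that reads every word, a labeling $\chi$ of states by bits that is constant on SCCs, and a strict partial order $\prec$ on states such that:

- **(O1)** If $q\prec p$ and $p$ reads a letter $a$, then so does $q$, and $q\cdot a\prec p\cdot a$.
- **(O2)** If $q\prec p$ and $p$ is $v$-periodic, then so is $q$.

It *recognizes* $L$ if $\chi(p)=L(u,v)$ whenever $p$ is a maximal $v$-periodic state and $q_0\cdot u\preceq p$.

Words that lead from $q_0$ to the same state are $\sim_L$-equivalent. Hence the number of states bounds the index of $\sim_L$.

A *layered automaton* [8] consists of automata $T_1,\dots,T_d$ and morphisms $T_{i+1}\to T_i$, where $T_1$ is complete and all its states are reachable from an initial state. A state is a *child* of its image.

Suppose that a state of $T_i$ reads $w\in\Sigma^\omega$, and that at no point of the run does a child of the current state read the rest of $w$. The state then *strongly accepts* $w$ if $i$ is even, and *strongly rejects* it if $i$ is odd. The automaton is *consistent* if states with the same image in $T_1$ never give opposite verdicts on a word. Its language then consists of the words $xw$ such that $w$ is strongly accepted by a state whose image is $T_1(x)$.

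**Proposition 1.** Each of the following representations of $L$ yields an ordered automaton of polynomial size recognizing $L$:

1. a consistent layered automaton;
2. a deterministic parity automaton or a history-deterministic co-Büchi automaton;
3. a deterministic Muller automaton with an explicit list of accepting sets;
4. a saturated FDFA.

*Proof.* (1) Let $q\prec p$ if $q$ is a proper iterated image of $p$, and label the even layers by 1. The morphisms give (O1) and (O2). A maximal $v$-periodic state strongly accepts or rejects $v^\omega$, because a child reading a suffix would lead to a $v$-periodic child.

(2) These are layered automata. For a parity automaton with priorities $1,\dots,d$ on transitions, in which the least recurring priority decides, layer $i$ keeps the transitions of priority at least $i$. A history-deterministic co-Büchi automaton may be assumed semantically deterministic, with deterministic safe transitions [13,1]. Take the automaton of $\sim_L$ as the first layer and the safe transitions as the second.

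(3) Let $\mathcal S$ contain the full state set $Q$, each accepting set $F$, and each $F\setminus\{q\}$. Use states $(q,S)$ with $q\in S\in\mathcal S$, the transitions that stay in $S$, and initial state $(q_0,Q)$. Let $(q,S)\prec(q,S')$ if $S'\subsetneq S$, and label $(q,S)$ by 1 iff $S$ is accepting. Conditions (O1) and (O2) are immediate. If a cycle visits exactly the set $I$, then a minimal member of $\mathcal S$ containing $I$ is accepting iff $I$ is.

(4) Assume all states of $M$ are reachable. For nonempty $x,y$, identify the paths $(q,x)$ and $(q,y)$ if $q\cdot x=q\cdot y$ and $A_q$ agrees on $xz$ and $yz$ whenever $q\cdot xz=q$. There are at most $|M|\sum_q|A_q|$ classes. The equivalence is preserved by extending paths on the right. It is also preserved on the left, since $u(wxz)^\omega=uw(xzw)^\omega$. With a zero for paths that do not compose, the classes form a finite semigroup. We use its Green relations [17].

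The states are those of $M$, labeled 0, together with the nonzero classes. A class $t$ goes to $ta$ on the letter $a$ if $ta\mathrel{\mathcal R}t$. Put $q\prec t$ if the paths of $t$ end in $q$, and $t'\prec t$ if $t'<_{\mathcal L}t$. If $t'=wt$ and $taz=t$, then $t'az=t'$. This gives (O1), where multiplying by $z$ shows that strictness is preserved. Likewise $tv^k=t$ implies $t'v^k=t'$, which gives (O2).

An idempotent class $(M(u),v)$ has the value $L(u,v)$. Idempotents in one $\mathcal J$-class have the form $xy$ and $yx$, so their values agree. Label each $\mathcal J$-class by this value, or by 0 if it has no idempotent. Suppose $M(u)$ is $v$-periodic, and let $e$ be the idempotent class of a power of $v$ at $M(u)$. Then $e$ is $v$-periodic, and every $v$-periodic class $t\succ M(u)$ satisfies $te=t$. So the maximal ones are $\mathcal L$-equivalent to $e$, and have label $L(u,v)$. ∎

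There is no polynomial translation in the other direction. The languages below are a variant of those of Kuperberg and Skrzypczak [13].

**Theorem 1.** There are languages $K_n$ over three letters that have consistent layered automata with $2n+1$ states, while every saturated FDFA for $K_n$ has size $2^{\Omega(n)}$.

*Proof.* Let three letters generate all partial injections of $\{1,\dots,2n\}$. Let $K_n$ contain the words that have a suffix readable from some point. One state in the first layer and these $2n$ points in the second recognize $K_n$. Saturated FDFAs can be complemented and translated to nondeterministic Büchi automata at polynomial cost [4]. It therefore suffices to bound the number $m$ of states of a Büchi automaton for the complement of $K_n$.

For each permutation $\pi$ of the points, fix a word $x_\pi$ acting as $i\mapsto\pi(i)$ and a word $y_\pi$ acting as $\pi(n+i)\mapsto i$, for $i\le n$. Both are undefined elsewhere. A *type* consists of three states $r,r',r''$ and two bits. We say that $\pi$ has this type if $x_\pi$ labels a path from $r$ to $r'$ and $y_\pi$ a path from $r'$ to $r''$, with the bits recording whether these paths visit an accepting state.

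An index $i$ is *wide* for a type if $\pi(i)$ takes more than $n$ values over the permutations of that type. If at least $n/2$ indices are not wide, then choosing their images one at a time shows that at most a fraction $(2/3)^{n/2}$ of all permutations have the type.

Suppose $4m^3(2/3)^{n/2}<1$. Then for some $\pi$, every type of $\pi$ has fewer than $n/2$ indices that are not wide. The word $(x_\pi y_\pi)^\omega$ lies outside $K_n$, and an accepting run on it determines types $\tau_1,\tau_2,\dots$. Choose $i_t\le n$ so that $i_t$ is wide for $\tau_t$ and, if $t>1$, $n+i_t$ is wide for $\tau_{t-1}$. There are $\rho,\sigma$ of type $\tau_t$ with $\rho(i_t)=\sigma(n+i_{t+1})$. Replace the $t$-th block by $x_\rho y_\sigma$, which maps $i_t$ to $i_{t+1}$. The resulting word is accepted and belongs to $K_n$, a contradiction. ∎

**Safety Lists.** Our hypotheses resemble chains of co-Büchi automata [10], but need no nesting or consistency condition.

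**Definition 2 (Safety List).** A *safety list* consists of a complete leading automaton $M$, with all states reachable, and a sequence of entries $(S_1,b_1),\dots,(S_k,b_k)$. Each $S_i$ is an automaton with a morphism to $M$, and each $b_i$ is a bit. An entry *matches* an ω-word if the word can be written $xw$ so that some state with image $M(x)$ reads $w$. The word is accepted iff the first matching entry has bit 1. A last entry $(M,0)$ is always understood.

Every safety list defines a Boolean combination of co-Büchi languages, hence a regular ω-language. If $v^E$ is idempotent on $M$ and $S_i$, then $S_i$ matches $(u,v)$ iff $v^E$ fixes a state of $S_i$ with image $M(uv^E)$.

Let $r$ be a state of a strongly connected automaton $C$ with at least one transition. A nonempty loop $g$ at $r$ is *generic* for an automaton $S$ if every state of $S$ of the form $t\cdot g$ reads all words that $r$ reads. To be generic for several automata means to be generic for their disjoint union.

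**Lemma 1.** Every nonempty loop at $r$ can be extended in polynomial time to a loop that is generic for $S$.

*Proof.* Suppose $t\cdot g$ fails to read a word that $r$ reads. Append a shortest such word, of length at most $|C||S|$, and a path back to $r$. Now $t$ no longer reads the loop. This can happen at most $|S|$ times. ∎

**Proposition 2.** Complement, union and intersection of safety lists are computable in polynomial time. Emptiness and equivalence are decidable in polynomial time, with a witnessing lasso when the answer is negative.

*Proof.* To complement, flip all bits. To combine two lists, take the product of the leading automata and list the products of entries lexicographically.

For emptiness, consider each SCC $C$ of each $S_i$ that has a transition. Test one lasso $(u,g)$, where $g$ is a loop at some $r\in C$ that is generic for all entries, and $M(u)$ is the image of $r$. An entry matching $(u,g)$ matches every lasso that $C$ matches. So if $S_i$ is the first entry to match some lasso, and does so through $C$, it is also the first to match $(u,g)$. ∎

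An ordered automaton translates to a safety list of polynomial size. Let $M$ be its part reachable from $q_0$. For each SCC $C$, form an entry with the label of $C$ on the pairs $(s,p)\in M\times C$ with $s\preceq p$. By (O1), height in $\prec$ is constant on SCCs, and we list the entries by decreasing height. Thus a teacher holding an ordered automaton can also answer our equivalence queries in polynomial time.

## 4 Learning Regular ω-Languages via Safety Lists

**Theorem 2.** There is a deterministic algorithm that learns every regular ω-language $L$ as a safety list, using compressed membership queries and equivalence queries on safety lists. Let $N$ be the least number of states of an ordered automaton recognizing $L$. The algorithm is not given $N$. It runs in time polynomial in $N$, $|\Sigma|$ and the length of the longest counterexample. The number of equivalence queries and the number of states of each hypothesis are polynomial in $N$ alone.

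We assume at first that an upper bound $N$ is known, and remove the assumption when discussing time complexity.

The algorithm tries to represent a state of the target by an idempotent word that fixes it. Such a word generally fixes other states too, and these can interfere with the answers to queries. The learner proceeds as if there were no interference. If this attempt fails, it extracts words with fewer fixed points and tries again.

**Auxiliary Procedures.** We use observation tables as in [18]. A table has access words that are pairwise distinguished by experiments. Given a word on which its DFA is wrong, binary search finds a suffix whose addition as an experiment creates a new state.

The leading automaton $M$ is kept in such a table, with lassos as experiments, as in [5]. Suppose we find $M(x)=M(x')$ and $L(x,v)\ne L(x',v)$. Then one of $x,x'$ disagrees on $v^\omega$ with the access word of this state, and binary search adds a state to $M$. This happens fewer than $N$ times.

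A *phase* is a period during which $M$ is unchanged. In analyzing a phase, we replace the target by its product with $M$. The product inherits the labels, and $(q,s)\prec(p,s')$ iff $q\prec p$ and $s=s'$. It is an ordered automaton recognizing $L$, with at most
$$n=N^2$$
states. From now on, $q_0$, idempotence, fixed points and rank refer to this product. Put $E=(n+1)!$, and for an idempotent $e$ define
$$e*x=(exe)^E .$$

The word $xe$ acts as a partial map on $\mathrm{Fix}(e)$. If this map is a permutation, then $e*x$ acts exactly as $e$ does. Otherwise $\mathrm{Fix}(e*x)\subsetneq\mathrm{Fix}(e)$, and we say that $x$ *shrinks* $e$.

**Definition 3 (Node).** A *node* $\nu$ consists of a prefix $u$, an idempotent *marker* $e$, a state $s$ of $M$ and a bit $b$. It may also have a *parent* node, together with two words $\alpha,\beta$. An idempotent $f$ is *admissible* for $\nu$ if

1. $M(uf)=s$ and $L(u,f)=b$, and
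2. $\alpha f\beta$ is valid for the parent, if there is one.

A word $x$ is *valid* for $\nu$ if $e*x$ is admissible. The marker of a node is always admissible. The word $\alpha e\beta$ is the *link* of the node.

We add subscripts when several nodes are involved. Validity is tested with one membership query for the node and one for each ancestor. It depends only on the actions of $e$ and $x$. In particular, a word that does not shrink $e$ is valid.

To *absorb* $x$ is to replace $e$ by $e*x$ if $x$ is valid, and to do nothing otherwise. The learner keeps a *pool* $W$ of idempotent words, which is empty at the start of each phase. When a node is created, it absorbs the words of $W$ in $n$ successive passes. After that its marker is fixed.

The rank can drop at most $n-1$ times, so some pass causes no drop. That pass leaves the action of the marker unchanged, and so do all later ones. Hence:

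> **(S)** No word of $W$ is both valid for a node and shrinks its marker.

**The Main Scheme.** A phase is a sequence of *attempts*. Each attempt starts with no nodes and an empty sample $U$ of lassos.

Some of the nodes created become *active*. An active node $\nu$ has an observation table for the language of its valid words, giving a DFA $B_\nu$. Let $S_\nu$ be the part of $M\times B_\nu$ reachable from the pair of $s_\nu$ and the initial state, restricted to the states from which $B_\nu$ can still accept. We say that $\nu$ matches a lasso if $S_\nu$ does.

To order the active nodes, put $R_0=U$. Let $P_t$ be the set of active $\nu$ such that all lassos of $R_t$ matched by $\nu$ have value $b_\nu$ in $L$. Obtain $R_{t+1}$ by deleting from $R_t$ the lassos matched by members of $P_t$. The sets $P_t$ increase, so with at most $n$ active nodes the process is stable at $R=R_n$. There are two cases.

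- If $R$ is empty, every active node has a *level*, the least $t\le n$ with $\nu\in P_t$. The learner lists the entries $(S_\nu,b_\nu)$ by increasing level and asks an equivalence query. It halts on "yes", and otherwise adds the counterexample to $U$.
- If $R$ is nonempty, every active $\nu$ that matches a lasso of $R$ matches one in $R$ whose value differs from $b_\nu$. The learner calls Algorithm 1.

It then recomputes the order and continues.

**Algorithm 1: Extend(R)**

```
 1  Choose (u,v) in R.
 2  Create a node ν without parent: prefix u, initial marker v^E,
       state M(uv^E), bit L(u,v).
 3  repeat n+1 times
 4      Look for an active μ with s_μ = s_ν such that
            v^E is valid for μ and e_μ is valid for ν.
 5      if there is none, make ν active and return.
 6      if B_μ rejects v^E, refine B_μ with this word and return.
 7      Replace (u,v) by a lasso of R matched by μ with L(u,v) ≠ b_μ.
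 8      Find α, β such that s_μ·α = M(uv^E) and B_μ accepts αv^Eβ.
 9      if αv^Eβ is not valid for μ, refine B_μ with it and return.
10      if L(u_μ e_μ α, v) ≠ L(u,v), refine M and start a new phase.
11      Create a node ν with parent μ and words α, β: prefix u_μ e_μ α,
            initial marker v^E, state M(uv^E), bit L(u,v).
12  fail
```

At line 7, $B_\mu$ accepts $v^E$ and $s_\mu=M(uv^E)$. So $\mu$ matches the current lasso, and the required replacement exists. At line 8, take a shortest $\alpha$ leading to a state of $S_\mu$ that witnesses the match, and a shortest $\beta$ leading from it to acceptance. Lines 9 and 10 ensure that the initial marker at line 11 is admissible.

The attempt *fails* if it reaches line 12, activates $n+1$ nodes, or finds $n+2$ access words in the table of some node. After a failure, the learner enlarges the pool as follows and starts a new attempt.

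**Repairing the Pool.** For each node created in the attempt, active or not, let $Y$ contain:

- the empty word;
- all concatenations of an access word and an experiment in its table, if it has one;
- the words tested for validity for this node at line 4;
- the links of its children.

Give the node the list of pairs $\Pi=Y\times Y$. Then process the nodes, children before parents. For a node with marker $e$, do the following.

1. For each $(x,y)\in\Pi$, form $z=xe(ye)^{E-1}$.
2. In a copy of the node, absorb all these words $y$ and $z$ in turn. Call the resulting marker $e'$. The markers of the original nodes do not change.
3. If the node has a parent, append to the parent's list the pairs
$$\big(\alpha(e*z)\beta,\ \alpha e\beta\big)\ \text{ for each such } z,\qquad
\big(\alpha(e*w)\beta,\ \alpha e'\beta\big)\ \text{ for each } w\in W\cup\{\varepsilon\}.$$

When all nodes have been processed, add all the words $e'$ to $W$.

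**Correctness.** If the learner halts, the teacher has confirmed its output. We must bound the number of failures. The following notions are used only in the analysis.

The *anchor* of a node without parent is $q=q_0\cdot u$. Given the anchor, choose a maximal element $p$ of $\mathrm{Fix}(e)$ with $q\cdot e\preceq p$, and call it the *pivot*. Now let a node have a parent $\mu$ with a pivot, and suppose its link does not shrink $e_\mu$. Its anchor is $q=p_\mu\cdot\alpha$. Then $q\cdot e$ is defined, and we choose its pivot in the same way. Other nodes have no pivot.

By (O1) and induction, $q_0\cdot u\preceq q$. Consequently $\chi(p)=b$, and the $M$-coordinate of $p$ is $s$.

**Definition 4 (Conflict).** A pair $(x,y)$ is a *conflict* for a node with pivot $p$ if $y$ is valid and either

- $y$ shrinks $e$, or
- $x$ is not valid and $p\cdot xe=p\cdot ye$.

**Lemma 2.** If an attempt fails, then some node with a pivot has a conflict in $Y\times Y$.

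*Proof.* Suppose not. Links are valid, so by induction from the roots none of them shrinks the parent's marker. Thus every node has a pivot. We exclude the three kinds of failure.

Among $n+2$ access words of a table, two lead from the pivot to the same state, or are both unreadable from it. Appending their distinguishing experiment gives a conflict.

Suppose that at line 4 the node $\nu$ has the same pivot $p$ as an active node $\mu$. Then $s_\mu=s_\nu$, and $p$ is fixed by $e_\mu$ and $e_\nu$. It is also fixed by $v^E$, since $\mathrm{Fix}(e_\nu)\subseteq\mathrm{Fix}(v^E)$. As $(v^E,\varepsilon)$ is not a conflict for $\mu$, the word $v^E$ is valid for $\mu$. Similarly $e_\mu$ is valid for $\nu$. So $\nu$ is not activated. Hence active nodes have distinct pivots, and there are at most $n$ of them.

Finally, we show that the rank of $e_\mu$ increases strictly between iterations of the loop, which rules out line 12. When line 4 succeeds, $e_\mu$ is valid for $\nu$ and so does not shrink $e_\nu$. Thus $\mathrm{rank}(e_\mu)\ge\mathrm{rank}(e_\nu)$. It remains to show that a child $\nu$ has larger rank than its parent $\mu$.

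Let $y=\alpha e_\nu\beta$ be the link. Since $ye_\mu$ permutes $\mathrm{Fix}(e_\mu)$, the word $\alpha e_\nu$ maps $\mathrm{Fix}(e_\mu)$ injectively into $\mathrm{Fix}(e_\nu)$. Suppose this map is onto. Then $p_\nu$ reads
$$c=\beta e_\mu(ye_\mu)^{E-1},$$
and $p_\mu\cdot\alpha e_\nu c=p_\mu$. If $p_\mu\cdot\alpha e_\nu\prec p_\nu$, then $p_\nu\cdot c$ is a fixed point of $e_\mu$ strictly above $p_\mu$, which is impossible. So $p_\nu=p_\mu\cdot\alpha e_\nu$, and the two pivots lie in one SCC. This contradicts $b_\nu\ne b_\mu$. ∎

The next lemma shows how an unexpected answer at a node is passed on to its parent.

**Lemma 3.** Let $f$ and $g$ be idempotent.

(a) Suppose $f=xgy$, the state $p$ is maximal in $\mathrm{Fix}(g)$, and $p\cdot x=p\cdot f=p$. Then $p$ is maximal in $\mathrm{Fix}(f)$.

(b) Let a node have anchor $q$. Suppose $q\cdot f=q\cdot g\preceq p$, where $p$ is maximal in both $\mathrm{Fix}(f)$ and $\mathrm{Fix}(g)$. If $g$ is admissible and $f$ is not, then the node has a parent, for which $(\alpha f\beta,\alpha g\beta)$ is a conflict.

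*Proof.* (a) If $r\succ p$ is fixed by $f$, then $r\cdot xg$ is a fixed point of $g$ strictly above $p$, by (O1).

(b) The $M$-coordinate of $q$ is $M(u)$, so $M(uf)=M(ug)$. Both $q_0\cdot uf$ and $q_0\cdot ug$ lie below or at $p$, so $L(u,f)=\chi(p)=L(u,g)$. Therefore $f$ can fail to be admissible only because $\alpha f\beta$ is invalid for a parent $\mu$. The word $\alpha g\beta$ is valid for $\mu$. Either it shrinks $e_\mu$, or $p_\mu\cdot\alpha g\beta e_\mu$ is defined and equals $p_\mu\cdot\alpha f\beta e_\mu$. ∎

A *signature* of an idempotent $w$ is a tuple
$$(r,\ r\cdot w,\ p,\ \mathrm{rank}(w)),$$
where $r$ reads $w$ and $p$ is maximal in $\mathrm{Fix}(w)$. There are at most $n^4$ signatures. A signature does not mention the ancestors of a node, so it measures progress that survives when the nodes are discarded.

**Lemma 4.** After a failed attempt, the repair adds a word with a signature that no word of the old pool has.

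*Proof.* By Lemma 2, some node with a pivot has a conflict in its final list $\Pi$. Choose one of least depth, with marker $e$, anchor $q$ and pivot $p$. Its parent, if any, has a pivot and no conflict in its final list.

We first show that one of the words offered in step 2 is valid and shrinks $e$. Let $(x,y)$ be the conflict. If $y$ shrinks $e$, we are done. Otherwise $ye$ permutes $\mathrm{Fix}(e)$, while $xe$ does not, since $x$ is invalid. So $z=xe(ye)^{E-1}$ shrinks $e$. Moreover $p\cdot z=p$, because $p\cdot xe=p\cdot ye$.

Put $f=e*z$. By Lemma 3(a), $p$ is maximal in $\mathrm{Fix}(f)$. By (O2), $f$ also fixes $q\cdot e$. Since $f$ begins with the idempotent $e$, this gives $q\cdot f=q\cdot e$. If $z$ were invalid, Lemma 3(b) with $g=e$ would give a parent with a conflict among the pairs appended in step 3. So $z$ is valid.

Until its rank first drops, the marker of the copy acts as $e$ and has the same valid words. Therefore its rank does drop, and
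$$\mathrm{Fix}(e')\subsetneq\mathrm{Fix}(e).$$

The state $q'=q\cdot e'$ is defined. This is clear if the node has no parent. Otherwise $\alpha e'\beta$ is valid and is the second member of a pair in the parent's list, so it does not shrink the parent's marker. Choose $p'\succeq q'$ maximal in $\mathrm{Fix}(e')$. Since $e'$ begins with $e$, it has the signature
$$(q\cdot e,\ q',\ p',\ \mathrm{rank}(e')).$$

Suppose a word $w$ of the old pool has this signature, and now put $f=e*w$. Both $e$ and $w$ fix $q'$ and $p'$, and $q\cdot ew=q'$. Hence $q\cdot f=q'$, and by Lemma 3(a) the state $p'$ is maximal in $\mathrm{Fix}(f)$. Also
$$\mathrm{rank}(f)\le\mathrm{rank}(w)=\mathrm{rank}(e')<\mathrm{rank}(e).$$
So $w$ shrinks $e$, and by (S) the word $f$ is not admissible. Lemma 3(b) with $g=e'$ gives a parent with the conflict $(\alpha(e*w)\beta,\alpha e'\beta)$. This pair was appended in step 3, a contradiction. ∎

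**Time Complexity.** We can now complete the argument.

*Proof of Theorem 2.* There are at most $N$ phases. By Lemma 4, each has at most $n^4+1$ attempts.

Every call of Extend that returns activates a node or adds a state to a DFA. So an attempt makes $O(n^2)$ calls and creates $O(n^3)$ nodes.

Between calls, the automata $S_\nu$ are fixed. By induction on $t$, enlarging $U$ can only enlarge $R_t$ and reduce $P_t$, so no level decreases. A counterexample matched by no active node makes $R$ nonempty. Otherwise, let the first node matching it have level $t$. This node has the wrong bit, and the counterexample belongs to the new $R_t$, so the node leaves $P_t$. Hence there are $O(n^2)$ equivalence queries between calls. Each hypothesis has at most $n$ entries besides the last, with at most $N(n+1)$ states each.

A repair adds one word per node, so the pool never has more than $O(n^7)$ words. The sets $Y$ have size polynomial in $n$. A node with list $\Pi$ passes $|\Pi|+|W|+1$ pairs to its parent. The size of a final list is therefore at most the sum of $|Y|^2+|W|+1$ over the nodes of its subtree, which is polynomial.

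Counterexamples for the DFAs have the form $\alpha v^E\beta$ with explicit $\alpha,v,\beta$. Binary search on them takes polynomially many steps, and their suffixes have short straight-line programs. All other words of a phase are built from these and from explicit words, by polynomially many concatenations and powers. A power costs $O(\log E)=O(n\log n)$ assignments, so one shared program of polynomial size represents all of them.

Refining $M$ takes a binary search on such a word. Its length has polynomially many bits, and programs for its prefixes and suffixes are computable in polynomial time. The resulting experiment is used only in the table for $M$.

Finally, if $N$ is unknown, try $N=1,2,4,\dots$. Abandon a value when $M$ exceeds $N$ states or a phase exceeds $n^4+1$ attempts. The steps remain executable when the value is too small, since they only need $v^E$ to be idempotent on the learner's own automata. The counters enforce the same time bound. The first sufficient value is less than twice the true size. ∎

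**Obtaining the Minimal Layered Automaton.** Let $H$ be the final hypothesis. The access words of its leading automaton $M$ are pairwise inequivalent. Since $H$ recognizes $L$, words reaching the same state are equivalent. So $M$ is the automaton of $\sim_L$. The following construction needs no further queries. Its size argument is in the spirit of the minimality theorem of [8].

**Proposition 3.** Let $H$ be a safety list for $L$ whose leading automaton $M$ is that of $\sim_L$. If $L$ has a consistent layered automaton $\mathcal T$ with $N$ states, then one with at most $2N$ states can be computed from $H$ in time polynomial in $|H|$ and $N$.

*Proof.* In this proof, SCCs have at least one transition and keep only their internal transitions. A *component* is a strongly connected automaton with a transition and a morphism to $M$. A cycle labeled $v$ at a state with image $M(u)$ has *value* $L(u,v)$. The value $\mathrm{val}(C)$ of a component is the bit of the first entry of $H$ that matches all its cycles. Every loop of $C$ that is generic for the entries of $H$ has this value.

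For a component $D$ with a morphism to $C$, compatible with the morphisms to $M$, let $\mathrm{Paths}(D)$ be the set of images in $C$ of its finite paths. We use three facts.

(i) If $\mathrm{Paths}(D)\subseteq\mathrm{Paths}(D')$, then the image of every cycle of $D$ has a power that lifts to a cycle of $D'$. To see this, lift an idempotent power as a path. In particular, $\mathrm{val}(D)$ depends only on $\mathrm{Paths}(D)$.

(ii) Conversely, if this holds for one loop of $D$ that is generic for $D'$, then $\mathrm{Paths}(D)\subseteq\mathrm{Paths}(D')$. By Lemma 1, inclusion is thus decidable in polynomial time.

(iii) Merge the states of $D$ that have the same image in $C$ and read the same words. The result depends, up to isomorphism, only on $\mathrm{Paths}(D)$. This is the uniqueness of the minimal right-resolving presentation of an irreducible sofic shift [14, Section 3.3], with the transitions of $C$ as the alphabet.

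We build a forest of components whose roots are the SCCs of $M$. To find the children of $C$, form the product of $C$ with each entry $S_i$, on the pairs of states with equal image in $M$. Among the SCCs $D$ of these products with $\mathrm{val}(D)\ne\mathrm{val}(C)$, keep one for each maximal set $\mathrm{Paths}(D)$, and reduce it by (iii).

Consider a cycle of $C$ whose value differs from $\mathrm{val}(C)$, and let $S_i$ be the first entry matching it. A power of the cycle lifts to an SCC of the product with $S_i$, and this SCC has value $b_i$. By (i), a power lifts to a child of $C$.

Take $M$ as the first layer, identifying the roots of value 0 with their copies in it. Put the roots of value 1 in the second layer, and every child one layer above its parent. A maximal periodic state lies on a cycle with no power lifting to a child, so the parity of its layer gives the value of that cycle. Hence all strong verdicts on lassos agree with $L$. Strong acceptance and rejection are regular conditions, so the automaton is consistent and recognizes $L$, provided the forest is finite.

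To bound the forest, note that the SCCs of $\mathcal T$ also form a forest under the morphisms. We assign to each component $C$ an SCC $\tilde C$ of $\mathcal T$, with a morphism to $C$ through which every path of $C$ lifts. Then $|C|\le|\tilde C|$.

For a root $C$, take a loop that is generic for all SCCs of $\mathcal T$. The complete layer $T_1$ maps onto $M$, so a power of the loop lifts to an SCC of $T_1$. By (ii), this SCC serves as $\tilde C$. Different roots receive different SCCs.

For a child $D$ of $C$, take a loop $g$ of $D$ that is generic for the entries of $H$ and the SCCs of $\mathcal T$. A power of its image lifts to a cycle at some $t\in\tilde C$. Let $p\succeq t$ be a maximal $g$-periodic state, and let $\tilde D$ be its SCC. It maps to $C$ through $\tilde C$. We have $\chi(p)=\mathrm{val}(D)$, and (ii) gives $\mathrm{Paths}(D)\subseteq\mathrm{Paths}(\tilde D)$.

Extend an idempotent power of $g$ to a loop at $p$ that is generic for the children of $C$. As in Lemma 3(a), $p$ remains maximal periodic. So the loop has value $\chi(p)\ne\mathrm{val}(C)$, and a power of its image lifts to a child $D'$. By (ii), $\mathrm{Paths}(\tilde D)\subseteq\mathrm{Paths}(D')$. Maximality gives $\mathrm{Paths}(\tilde D)=\mathrm{Paths}(D)$, and (iii) supplies the required morphism from $\tilde D$ to $D$.

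Since $\mathrm{val}(D)\ne\mathrm{val}(C)$, the SCC $\tilde D$ is a proper descendant of $\tilde C$. Distinct children have incomparable sets of paths, so neither of their SCCs is a descendant of the other. The assignment is therefore injective. The forest has at most $N$ states in total, and so does $M$. The children of each component are found in polynomial time. ∎

Combining Theorem 2 and Propositions 1 and 3 with the polynomial-time minimization of consistent layered automata [8] gives the following.

**Theorem 3.** Using compressed membership queries and equivalence queries on safety lists, the minimal consistent layered automaton of any regular ω-language can be learned deterministically, in time polynomial in its size, the size of the alphabet and the length of the longest counterexample.

## 5 Conclusions

With compressed membership queries, every regular ω-language can be learned in time polynomial in its smallest ordered automaton. In particular, the canonical layered automaton can be learned in time polynomial in its own size, for any number of layers. The same algorithm identifies the language in time polynomial in its syntactic or recurrent FDFA. This gives, in the compressed query model, the dependence on size that Angluin and Fisman asked for, and Theorem 1 shows that our bound can be exponentially better.

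We have not tried to optimize the exponents, which are large. The proof uses nested powers throughout, and we do not know whether layered automata can be learned in polynomial time with uncompressed queries. Proposition 1 does not cover general Rabin or Streett automata. We also leave open whether safety lists can be learned in time polynomial in their own size.
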